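# Max-flow forms of the strong data-processing inequality for networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyanskiy and Wu bounded the contraction coefficient of a network of noisy channels by the probability that a percolated copy of the network is connected. We bound the amount of information that gets through by the maximum flow of that copy. All alphabets are finite.

Take an acyclic network of binary-input channels with arbitrary processing at the vertices, and keep each edge with probability equal to its contraction coefficient. Let $\Phi$ be the number of edge-disjoint source–sink paths, with orientation ignored, among the kept edges that lead to the sink. We prove $I(U;Y)\le \mathbb E\min\{I(U;X),\Phi\}$, with no error term. We also prove that the information density is stochastically smaller than $\Phi$ once logistic noise is added to both. For series–parallel networks, $\Phi$ is the usual directed flow. Larger input alphabets, and qubits under depolarizing noise, are covered with a different coefficient.

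We then ask for the best end-to-end inequality implied by non-linear data-processing inequalities for the constituent channels. Each such inequality defines a random capacity. For every acyclic network and bounded capacities, the expected directed maximum flow is an upper bound up to logarithmic corrections. For a fixed network it is asymptotically optimal as the capacities are scaled up.

## 1 Introduction

A network of noisy channels can lose information by being too narrow or by being too long. The cut-set bound [EGK11] measures the first effect and is blind to the second: it gives the same answer for one channel as for a thousand in series. Strong data-processing inequalities (SDPIs) measure the second effect. Building on Evans and Schulman [ES99], Polyanskiy and Wu [PW17] proved that
$$I(U;Y)\le \mathbb P[\text{an open path joins the source to the sink}]\cdot I(U;X).\tag{1}$$
Here $X$ and $Y$ are the input and output of the network, $U\to X\to Y$, and each channel is open independently with probability equal to its contraction coefficient $\eta_{\rm KL}$. This bound does not distinguish one open path from many.

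Suppose that all the channels are binary erasure channels. Then one can condition on the erasures and apply the cut-set bound, which accounts for both effects:
$$I(U;Y)\le \mathbb E\min\{I(U;X),\ \text{maximum flow through the open channels}\}.\tag{2}$$
For other channels there is nothing to condition on. A binary symmetric channel is dominated by the erasure channel with the same $\eta_{\rm KL}$ in the less-noisy order, but it is not a degraded version of it. That comparison applies when the output of the channel is observed in full. It does not survive a bottleneck placed downstream.

The purpose of this paper is to prove inequalities of the form (2) for channels that do not erase. There are two main results.

1. **An exact bound (Theorem 4).** Inequality (2) holds for all binary-input channels, with the same percolation as in (1). The flow is computed in the open edges that lead to the sink, and it may traverse them in either direction. The bound implies (1) for these channels. Companion bounds control the information density, the success probability of any code, and all singular values of the end-to-end channel.

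2. **The optimal non-linear SDPI of a network (Theorem 7 and Corollary 8).** The question posed in [PW17] is which end-to-end SDPI follows from SDPIs for the constituents. For non-linear SDPIs that paper gives a recursive bound. We show that for large capacities the answer is an expected directed maximum flow, on every acyclic network. The recursion can exceed it by an arbitrarily large factor.

The first result is proved by writing each channel as a mixture of a constant channel and a *signed* kernel, with a control on second moments. The percolated network is then not a network of channels. It is still a linear map, however, and a small cut forces that map to have small rank. We show that rank is enough to bound information.

We do not know whether the exact bound holds for the directed flow on every network; see Remark 2.

**Earlier work.** Flows govern erasure networks [ACLY00, DGP+06], and under long block coding a noisy link can be replaced by a bit pipe of the same capacity [KEM11]. Our bounds concern a single use of the network. Losses that accumulate over successive cuts are studied in [NFT07, XR17]. Splitting off a constant channel and leaving a true channel is Doeblin's method [MS24]. For the $\mathsf{BSC}(\delta)$ it opens an edge with probability $|1-2\delta|$, whereas we need $(1-2\delta)^2$.

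Several of our tools are borrowed. The passage from quadratic inequalities to divergence follows [CRS94, MP18]. Bounding rank by a cut is standard for tensor networks [CFS+16]. Signed decompositions of channels are used, for a different purpose, in quantum error mitigation [TBG17].

**Organization.** Section 2 gives two decompositions of a single channel. Sections 3 and 4 apply them to networks. Section 5 treats depolarizing noise. Two proofs are deferred to the appendices.

**Notation.** Alphabets are finite and logarithms are to base two. For a measure $P$ and a kernel $W$ we write $P\varphi=\sum_yP(y)\varphi(y)$ and $W\varphi(x)=\sum_yW(y|x)\varphi(y)$. The capacity of $W$ is $\mathrm{Cap}(W)$. As in [PW17],
$$\eta_{\rm KL}(W)=\sup\frac{I(U;Y)}{I(U;X)},\qquad F_I(t,W)=\sup\{I(U;Y): I(U;X)\le t\},$$
where the suprema are over $U\to X\to Y$ with $P_{Y|X}=W$.

A *network* is a finite acyclic directed multigraph with a source $s$ that has no incoming edges and a sink $d$ that has no outgoing edges. Each edge $e$ carries a channel $W_e$. Each vertex $v\ne d$ applies an arbitrary kernel $P_v$ that maps the outputs of its incoming edges jointly to the inputs of its outgoing edges. The source applies its kernel to $X$. All kernels use independent randomness, and $Y$ is the list of outputs of the edges entering $d$.

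Bayesian networks are a special case. One turns each node into an edge carrying the node's kernel, and joins it to its children by noiseless edges.

## 2 Two decompositions of a single channel

### 2.1 A signed decomposition

Define the *harmonic coefficient* $\eta_H(W)\in[0,1]$ by
$$\frac1{1-\eta_H(W)}=\min_Q\max_x\sum_y\frac{Q(y)^2}{W(y|x)}.\tag{3}$$
The minimum is over distributions on the output alphabet. We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

**Proposition 1.** *If $W$ has binary input, then $\eta_H(W)=\eta_{\rm KL}(W)$.*

*Proof.* Let $P_0,P_1$ be the rows of $W$ and let $\mathcal Z$ be the intersection of their supports. Put
$$a(\beta)=\sum_{y\in\mathcal Z}\Big(\frac{\beta}{P_0(y)}+\frac{1-\beta}{P_1(y)}\Big)^{-1},\qquad\beta\in[0,1].$$
The computation with the Le Cam divergence in [PW17, Appendix B] shows that $\eta_{\rm KL}(W)=1-\inf_{0<\beta<1}a(\beta)$.

If $\mathcal Z$ is empty, both coefficients equal one. Otherwise we may restrict (3) to $Q$ supported on $\mathcal Z$. By the minimax theorem and then Cauchy–Schwarz,
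$$\frac1{1-\eta_H}=\max_{\beta\in[0,1]}\min_Q\sum_{y\in \mathcal Z}Q(y)^2\Big(\frac{\beta}{P_0(y)}+\frac{1-\beta}{P_1(y)}\Big)=\max_{\beta\in[0,1]}\frac1{a(\beta)}.$$
Since $a$ is continuous, the claim follows. ∎

For larger alphabets, any choice of $Q$ gives an upper bound. An erasure channel with erasure probability $\delta$ has $\eta_H\le1-\delta$, by taking $Q$ to be the point mass at the erasure symbol. The $q$-ary symmetric channel $W(y|x)=\theta\mathbf 1\{y=x\}+(1-\theta)/q$, with $0\le\theta\le 1$, has $\eta_H\le (q-1)\theta^2/(1+(q-2)\theta)$, by taking $Q$ uniform.

We say that a random linear map $R$ *splits* a channel $W$ if, for every real function $\varphi$ and pointwise in the input,
$$\mathbb E\,R\varphi=W\varphi,\qquad \mathbb E\,(R\varphi)^2\le W(\varphi^2).\tag{4}$$
A *signed kernel* is a real matrix whose rows sum to one.

**Lemma 2.** *Let $\eta_H(W)\le\eta\le1$. There are a distribution $Q$ and a signed kernel $K$, with $\operatorname{rank}K\le\operatorname{rank}W$, such that the following random map splits $W$: it equals $K$ with probability $\eta$, and the constant channel $Q$ otherwise.*

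*Proof.* If $\eta=1$, take $K=W$. If $\eta=0$, then $W$ is constant and we take $K=Q=W$. In both cases (4) is Jensen's inequality.

Otherwise let $Q$ attain (3), and set
$$K(y|x)=\frac{W(y|x)-(1-\eta)Q(y)}{\eta}.$$
The first part of (4) is clear. The columns of $W$ sum to the all-one vector. Hence the columns of $K$ lie in their span, which gives the bound on the rank.

Fix $x$ and write $W_x=W(\cdot|x)$. A direct computation gives
$$\eta\,(K\varphi(x))^2+(1-\eta)(Q\varphi)^2=(W_x\varphi)^2+\frac{1-\eta}{\eta}\,(W_x\varphi-Q\varphi)^2 .$$
By Cauchy–Schwarz and (3),
$$(W_x\varphi-Q\varphi)^2\le\chi^2(Q\|W_x)\operatorname{Var}_{W_x}(\varphi)\le\frac{\eta}{1-\eta}\operatorname{Var}_{W_x}(\varphi).$$
These two displays give the second part of (4). ∎

For the BSC, write $T_\theta$ for the kernel on $\{\pm1\}$ that multiplies the mean by $\theta=1-2\delta$. The decomposition is then
$$T_\theta=(1-\theta^2)\,T_0+\theta^2\,T_{1/\theta}.$$
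Thus an open edge amplifies its input.

### 2.2 Non-linear SDPI and random capacities

Every concave nondecreasing $F$ with $0\le F(t)\le t$ can be written as
$$F(t)=\mathbb E\min\{t,C\},\qquad \mathbb P[C>t]=F'(t+),$$
for a random variable $C\in[0,\infty]$. We call $C$ the *random capacity* of the SDPI $F_I(\cdot,W)\le F$.

A linear SDPI corresponds to $C\in\{0,\infty\}$, and a bound on capacity corresponds to a constant $C$. A channel that first draws $C$ and then acts as a channel of capacity $C$ satisfies the SDPI. The next lemma is an approximate converse. It is proved in Appendix A.

**Lemma 3.** *Let $J,m$ be positive integers, and put $\Delta=2\log(m(J+1))+3$. Suppose that $0\le C\le J$ and $F_I(t,W)\le\mathbb E\min\{t,C\}$ for all $t$. Then there are channels $W^{(1)},\dots,W^{(J+1)}$, and functions $N\in\{1,\dots,J+1\}$ and $Z\ge0$ of $C$, such that*
$$W=\mathbb E\,W^{(N)},\qquad \mathrm{Cap}(W^{(N)})\le C+\Delta+Z,\qquad\mathbb EZ\le 2/m .$$

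## 3 Percolated flows in networks

For each edge fix $\eta_e\in[\eta_H(W_e),1]$ and an integer $r_e\ge\operatorname{rank}W_e$. Declare the edges open independently, with probabilities $\eta_e$. Let $S$ be the set of open edges. Let $A_S$ be the set of vertices, including $d$, from which an open directed path leads to $d$.

If $s\notin A_S$, put $\Phi=0$. Otherwise put
$$\Phi=\min_{A_S=A\sqcup B,\ s\in A,\ d\in B}\ \ \sum_{e\in S\text{ with one end in each of }A,\,B}\log r_e .$$
This is the maximum flow in the undirected open graph on $A_S$.

For binary-input channels we may take $\eta_e=\eta_{\rm KL}(W_e)$ and $r_e=2$. Then $\Phi$ counts edge-disjoint paths.

Write $\imath(u;y)=\log\frac{P_{Y|U}(y|u)}{P_Y(y)}$. Let $\rho_1\ge\rho_2\ge\cdots$ be the singular values of the map $f\mapsto\mathbb E[f(X)|Y]$ on mean-zero functions, padded with zeros. Thus $\rho_1$ is the maximal correlation.

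**Theorem 4.** *For every network and every $U\to X\to Y$,*
$$I(U;Y)\le\mathbb E\min\{I(U;X),\Phi\}.\tag{5}$$
*Moreover, for all $\gamma>0$ and all integers $k\ge1$,*
$$\mathbb E\,\frac{2^{\imath(U;Y)}}{2^{\imath(U;Y)}+\gamma}\le\mathbb E\,\frac{2^\Phi}{2^\Phi+\gamma},\tag{6}$$
$$\rho_1^2+\dots+\rho_k^2\le\mathbb E\min\{k,2^\Phi-1\}.\tag{7}$$

*Proof.* Let $T=P_{Y|X}$. Apply Lemma 2 to each edge to obtain $K_e$ and $Q_e$. Put $R_e=K_e$ if $e$ is open and $R_e=Q_e$ if it is closed. Replacing every $W_e$ by $R_e$ gives a random signed kernel
$$T_S(y|x)=\sum\ \prod_{v\ne d}P_v\big(x_{{\rm out}(v)}\,\big|\,y_{{\rm in}(v)}\big)\prod_eR_e(y_e|x_e).\tag{8}$$
Here $y_{{\rm in}(s)}=x$ and $y_{{\rm in}(d)}=y$, and the sum runs over all the other variables $x_e,y_e$.

*Step 1: $T_S$ splits $T$.* We use three closure properties.

- Every channel splits itself, by Jensen's inequality.
- If $R$ splits $W$, then $R\otimes\mathrm{id}$ splits $W\otimes\mathrm{id}$. To see this, freeze the extra coordinate.
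- If independent maps $R_1,R_2$ split $W_1,W_2$, then $R_1R_2$ splits $W_1W_2$. Indeed, the means multiply, and
$$\mathbb E(R_1R_2\varphi)^2\le\mathbb E\,W_1\big((R_2\varphi)^2\big)\le W_1W_2(\varphi^2).$$
The last step uses only that $W_1$ is positive.

Now run the network in topological order, keeping a list of the symbols that have been produced and not yet consumed. This writes $T$ as a product of kernels $P_v\otimes\mathrm{id}$ and $W_e\otimes\mathrm{id}$. The same product with $R_e$ in place of $W_e$ is $T_S$. Hence $T_S$ splits $T$.

*Step 2: $\operatorname{rank}T_S\le2^\Phi$.* We eliminate from (8) the vertices outside $A_S$, in reverse topological order. When the turn of $v$ comes, each edge $e$ leaving $v$ is of one of two kinds.

- Its head is outside $A_S$ and has already been eliminated. Then the sum of $R_e(y_e|x_e)$ over $y_e$ is one.
- Its head is in $A_S$. Then $e$ is closed, because $v\notin A_S$, and so $R_e$ does not depend on $x_e$.

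The variables $x_{{\rm out}(v)}$ therefore remain only in $P_v$, which sums to one.

If $s\notin A_S$, this removes all dependence on $x$, and the rank is one. Otherwise, also sum out the outputs of the edges that leave $A_S$. Absorb the factor $Q_e(y_e)$ of each remaining closed edge into its head. The only factors that still join two vertices are those of the open edges within $A_S$.

Take a partition $A\sqcup B$ that attains $\Phi$. For each open edge that crosses it, in either direction, write
$$K_e(y_e|x_e)=\sum_{i=1}^{r_e}f_{e,i}(x_e)\,g_{e,i}(y_e).$$
Once the indices $i$ are fixed, the sum (8) factors into a part belonging to $A$ and a part belonging to $B$. The first depends only on $x$, and the second only on $y$. Thus $T_S$ is a sum of $2^\Phi$ matrices of rank at most one.

Let $L_S=\{T_S\varphi\}$, a space of functions of $x$. We have shown that $\dim L_S\le2^\Phi$. The space contains the constants, since $T_S1=1$.

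*Step 3: from rank to information.* For distributions $P,Q$ define
$$G_\gamma(P\|Q)=\sum\frac{P^2}{P+\gamma Q}=\max_\varphi\big\{2P\varphi-P(\varphi^2)-\gamma Q(\varphi^2)\big\}.\tag{9}$$
For $r>0$ we have $\ln r=\int_0^\infty\big(\frac r{r+\gamma}-\frac1{1+\gamma}\big)\frac{d\gamma}\gamma$. Hence, for $P\ll Q$,
$$D(P\|Q)=\log e\int_0^\infty\Big(G_\gamma(P\|Q)-\frac1{1+\gamma}\Big)\frac{d\gamma}\gamma.\tag{10}$$

Write $P_u=P_{X|U=u}$ and $\pi=P_X$. Restrict the maximum in (9) to $L_S$:
$$g_\gamma(u,S)=\sup_{\psi\in L_S}\big\{2P_u\psi-P_u(\psi^2)-\gamma\pi(\psi^2)\big\}.$$
By Step 1, for every $\varphi$,
$$2P_uT\varphi-(P_u+\gamma\pi)T(\varphi^2)\le\mathbb E\big[2P_uT_S\varphi-(P_u+\gamma\pi)\big((T_S\varphi)^2\big)\big].$$
Maximizing over $\varphi$ gives
$$G_\gamma(P_{Y|U=u}\|P_Y)\le\mathbb E_S\,g_\gamma(u,S).\tag{11}$$

We bound $g_\gamma$ in two ways. First, $L_S$ lies between the constants and the space of all functions, so
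$$\frac1{1+\gamma}\le g_\gamma(u,S)\le G_\gamma(P_u\|\pi).\tag{12}$$

Second, let $(e_j)$ be an orthonormal basis of the image of $L_S$ in $L^2(\pi)$, and put $\kappa_u=\sum_j(P_ue_j)^2$. This is well defined because $P_u\ll\pi$. For $\psi\in L_S$ and $a=P_u\psi$ we have $P_u(\psi^2)\ge a^2$ and $\kappa_u\,\pi(\psi^2)\ge a^2$. Taking $\psi=1$ shows that $\kappa_u\ge1$. Therefore
$$g_\gamma(u,S)\le\max_a\Big\{2a-a^2-\frac{\gamma a^2}{\kappa_u}\Big\}=\frac{\kappa_u}{\kappa_u+\gamma}.$$
Moreover $\mathbb E_U\,\kappa_U\le\sum_j\pi(e_j^2)\le2^\Phi$. Since $\kappa\mapsto\kappa/(\kappa+\gamma)$ is concave and increasing,
$$\mathbb E_U\,g_\gamma(U,S)\le\frac{2^\Phi}{2^\Phi+\gamma}.\tag{13}$$
Averaging (11) over $u$ and using (13) proves (6).

Next put
$$I_S=\log e\int_0^\infty\Big(\mathbb E_U\,g_\gamma(U,S)-\frac1{1+\gamma}\Big)\frac{d\gamma}{\gamma}.$$
The integrand is nonnegative by (12). From (10) and (12) we get $I_S\le I(U;X)$, and from (13) we get $I_S\le\Phi$. Finally, (10) and (11) give $I(U;Y)\le\mathbb E I_S$. This proves (5).

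For (7), let $\Pi_S$ be the orthogonal projection of $L^2(\pi)$ onto $L_S$. By Step 1 again,
$$\big\|\mathbb E[f(X)|Y]\big\|_2^2=\max_\varphi\big\{2\pi(f\,T\varphi)-\pi T(\varphi^2)\big\}\le\mathbb E\|\Pi_Sf\|_2^2 .$$
For any family of at most $k$ orthonormal mean-zero functions, $\sum_i\|\Pi_Sf_i\|_2^2\le\min\{k,\dim L_S-1\}$. Apply this to the leading singular vectors. ∎

**Remark 1.** Inequality (5) implies (1) with open probabilities $\eta_e$, because $\Phi=0$ when there is no open directed path.

For a Bayesian network of binary variables we may use $\eta_{\rm KL}$ itself. A kernel with binary output is a random map to one bit, followed by the channel formed by its two extreme rows. The coefficient of that channel is no larger than the coefficient of the kernel.

Inequality (6) says that $\imath(U;Y)+\Lambda$ is stochastically smaller than $\Phi+\Lambda$, where $\Lambda$ is independent and $\mathbb P[\Lambda>z]=1/(1+2^z)$. Some smoothing is necessary. For one very noisy BSC with uniform input, $\imath(X;Y)>0$ with probability above $1/2$, while $\mathbb P[\Phi>0]$ is small.

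Inequality (6) also shows that a code can succeed only about as often as the percolated network can route its message.

**Corollary 5.** *Let $U$ be uniform on $2^k$ messages. Then, for every decoder $\hat U(Y)$ and every $a>0$,*
$$\mathbb P[\hat U=U]\le\mathbb P[\Phi>k-2a]+2^{1-a}.$$

*Proof.* The left side of (6) equals $G_\gamma(P_{UY}\|P_UP_Y)$. Taking $\varphi=\mathbf 1\{\hat U(y)=u\}$ in (9) shows that it is at least $\mathbb P[\hat U=U]-\gamma2^{-k}$. Choose $\gamma=2^{k-a}$. The right side of (6) is then at most $\mathbb P[\Phi>k-2a]+2^{-a}$. ∎

The slack in Corollary 5 does not depend on the size of the network. The next corollary allows cycles and interaction.

**Corollary 6.** *Let processors with arbitrary finite memory sit at the vertices of an undirected graph $H$. Link $e$ is used $n_e$ times in total. The order and directions of all uses are fixed in advance, and every use is a binary-input channel with $\eta_{\rm KL}\le\eta$. One processor is given $X$, and $Y$ is the final memory content of another. Then (5)–(7) and Corollary 5 hold with $\Phi$ replaced by the maximum flow between these processors in $H$, under independent capacities $\mathrm{Binom}(n_e,\eta)$.*

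*Proof.* Unroll the protocol in time, representing memory by noiseless edges. Given a cut of $H$, put all copies of each processor on the same side, and intersect both sides with $A_S$. No memory edge crosses this partition. Hence $\Phi$ is at most the number of open channel uses across the cut. ∎

**Remark 2 (orientation and sharpness).** In a two-terminal series–parallel network, the directed and undirected maximum flows obey the same recursion: minimum in series, sum in parallel. Hence $\Phi$ is the directed flow. For these networks (5) is sharp. Appendix B shows that $2^n$-ary erasure channels attain it, at $I(U;X)\le kn$ for any fixed integer $k$, up to a factor $1-O(1/n)$.

We conjecture that (5) holds for the directed flow on every network. Step 2 cannot give this. Suppose that a closed edge produces a fair bit $b$, which is sent to the sink and also to a vertex that knows $x=(x_0,x_1)\in\{0,1\}^2$. That vertex sends $x_b$ to the sink. The directed flow is one bit, but $T_S$ has rank three.

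We also do not know whether $\eta_H$ can be replaced by $\eta_{\rm KL}$ for non-binary inputs.

**Evaluation for the BSC.** Consider a line of $L$ hops, each allowed $n$ uses of $\mathsf{BSC}(\delta)$. By Corollary 6, under any fixed schedule and for a source of any entropy,
$$I(X;Y)\le\sum_{k=1}^n\mathbb P\big[\mathrm{Binom}(n,(1-2\delta)^2)\ge k\big]^L .$$
The term $k=1$ is the percolation probability. The bound charges the $k$-th bit only with the probability that $k$ disjoint paths are open.

## 4 The optimal $F_I$-curve of a network

We now allow arbitrary channels, about which we know only their $F_I$-curves. For capacities $c=(c_e)$, let $\vec\Phi(c)$ be the directed maximum flow from $s$ to $d$.

Some edges may be *free*, meaning that their channels are unconstrained and their capacities are infinite. The other edges are *constrained*. In a Bayesian network the constrained edges are the nodes, and $\vec\Phi$ is the flow with vertex capacities.

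**Theorem 7.** *Suppose that a network has $m\ge1$ constrained edges, and that each of them satisfies*
$$F_I(t,W_e)\le\mathbb E\min\{t,C_e\}\quad\text{for all }t\ge0,$$
*where $0\le C_e\le J$ for a positive integer $J$. Take the $C_e$ independent, and put $\Delta=2\log(m(J+1))+3$. Then*
$$F_I(t,P_{Y|X})\le\mathbb E\min\big\{t,\ \vec\Phi\big((C_e+\Delta)_e\big)\big\}+2 .$$

*Proof.* We first recall the cut-set bound for one use of a network:
$$I(X;Y)\le\vec\Phi\big((\mathrm{Cap}(W_e))_e\big).\tag{14}$$
To see it, partition the vertices as $A\sqcup B$ with $s\in A$ and $d\in B$. List the edges $e_1,e_2,\dots$ from $A$ to $B$ in topological order of their tails. Let $\Omega$ be all the randomness used at vertices of $B$ and on edges with tail in $B$.

Then $\Omega$ is independent of $X$, and $Y$ is a function of $\Omega$ and the outputs $Y_{e_i}$. Given its input, $Y_{e_i}$ is independent of $(X,\Omega,Y_{e_1},\dots,Y_{e_{i-1}})$. Hence
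$$I(X;Y)\le\sum_iI(X;Y_{e_i}\mid\Omega,Y_{e_1},\dots,Y_{e_{i-1}})\le\sum_i\mathrm{Cap}(W_{e_i}),$$
and (14) follows from the max-flow min-cut theorem.

Now apply Lemma 3 to each constrained edge. We may run the network by drawing all the $C_e$ in advance, independently of $(U,X)$, and using the channel $W_e^{(N_e)}$ on edge $e$. Conditioning on the states $N_e$ can only increase $I(U;Y)$, because they are independent of $U$. Given the states, apply data processing and (14). This yields
$$I(U;Y)\le\mathbb E\min\big\{I(U;X),\ \vec\Phi\big((C_e+\Delta+Z_e)_e\big)\big\}.$$
Deleting the $Z_e$ lowers the right side by at most $\sum_e\mathbb EZ_e\le2$. ∎

To state the sense in which this is optimal, fix a graph and independent bounded random variables $c_e\ge0$ on its constrained edges. Let $\mathbf F_n(t)$ be the supremum of $F_I(t,P_{Y|X})$ over all processors and all finite-alphabet channels such that
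$$F_I(t',W_e)\le\mathbb E\min\{t',nc_e\}\quad\text{for all }t'\text{ and all constrained }e.$$
Thus $\mathbf F_n$ is the best end-to-end SDPI that these constituent SDPIs imply.

**Corollary 8.** *For every $\tau\ge0$,*
$$\lim_{n\to\infty}\frac1n\mathbf F_n(n\tau)=\mathbb E\min\{\tau,\vec\Phi(c)\}.$$

*Proof.* In Theorem 7 we can take $J=O(n)$, so that $m\Delta=O(\log n)$. This gives the upper bound. The lower bound is proved in Appendix B. ∎

**Remark 3 (comparison with the recursion).** In a Bayesian network, let $\Psi_V$ be the minimum of $t$ and the flow to the set $V$. For a node $w$ that comes after all of $V$, a cut either contains $w$ or separates its parents from the source. Therefore
$$\Psi_{V\cup\{w\}}=\Psi_V+\min\{C_w,\ \Psi_{V\cup\mathrm{pa}(w)}-\Psi_V\}.$$
The recursion of [PW17, Section 5] arises from this identity by replacing each $\Psi$ on the right with its mean. It thus applies Jensen's inequality once per node.

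The resulting loss is unbounded, even for two channels in series. Let $c_1=K$ with probability $1/K$ and $c_1=0$ otherwise, and let $c_2=1$. Composing the two curves at $t=nK$ gives $n$. By Corollary 8, the true value is $n/K+o(n)$.

The loss is also unbounded for binary channels. Let $\mathcal G_1$ be one edge, and let $\mathcal G_{h+1}$ be two parallel copies of $\mathcal G_h$ followed by an edge. Put a $\mathsf{BEC}(1/2)$, whose curve is $\frac12\min\{t,1\}$, on every edge. For large $t$, both the recursion and the cut-set bound give $1/2$ at every depth. Theorem 4 gives $p_h$, where $p_1=1/2$ and $p_{h+1}=p_h-p_h^2/2$. Hence $p_h\le2/(h+3)$.

## 5 Depolarizing noise

The proof of Theorem 4 never conditions on an intermediate symbol, and so it applies to quantum circuits.

Let each edge carry a qubit through the channel $\rho\mapsto\theta\rho+(1-\theta)\mathbb 1/2$, where $0<\theta\le1$. The source prepares an arbitrary state that depends on $X$. The other vertices apply arbitrary quantum channels. The sink obtains $Y$ by an arbitrary joint measurement with finitely many outcomes.

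**Theorem 9.** *For these circuits, (5)–(7) hold with $r_e=4$ and $\eta_e=\eta:=3\theta^2/(1+2\theta)$.*

*Proof.* Work in the Heisenberg picture, and read (4) as an operator inequality for Hermitian observables. Every unital completely positive map splits itself, by the Kadison–Schwarz inequality. This covers the preparation, the gates and the measurement. The composition rule of Step 1 is unchanged. It remains to split the noise on one qubit in the presence of the other qubits.

Write an observable as $M=M_0+Z$, where $M_0=\mathbb 1\otimes H_0$ and $Z=\sum_{i=1}^3\sigma_i\otimes H_i$, with $\sigma_i$ the Pauli matrices. The noise acts by $\mathcal N(M)=M_0+\theta Z$. Let $RM=M_0+(\theta/\eta)Z$ with probability $\eta$, and $RM=M_0$ otherwise. Then $\mathbb E\,RM=\mathcal N(M)$, and
$$\mathcal N(M^2)-\mathbb E(RM)^2=(1-\theta)\Big(\mathbb 1\otimes\sum_{i=1}^3H_i^2-\frac13Z^2\Big)\succeq0 .$$
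The last inequality holds because $\|Z\xi\|^2\le3\sum_i\|(\sigma_i\otimes H_i)\xi\|^2$ for every vector $\xi$.

Both values of $R$ are unital, and the closed value has rank one. Hence the vertices outside $A_S$ drop out as in Step 2. Expanding the crossing edges in the Pauli basis gives $\operatorname{rank}T_S\le2^\Phi$. Step 3 concerns only the classical channel $P_{Y|X}$ and applies verbatim. ∎

Suppose that the gates have at most $k$ input qubits, that the sink receives $n$ qubits, and that every source–sink path has more than $h$ edges. A union bound over the last $h+1$ edges of a path gives $\mathbb P[\Phi>0]\le n(k\eta)^h$. For $X$ uniform on two values, the total variation distance between the two laws of $Y$ is at most $\rho_1$. By (7), any two inputs therefore produce output states within trace distance $\sqrt{n(k\eta)^h}$.

The circuit thus forgets its input exponentially fast whenever $3k\theta^2<1+2\theta$. For $k=2$ this holds at noise levels $1-\theta\ge39.3\%$. For comparison, Razborov's bound for arbitrary two-qubit gates is $50\%$ [Raz04], and the bound $35.7\%$ of [KRUW10] assumes that the two-qubit gates are unitary. A different extension of [PW17] to quantum networks is given in [HGNW26].

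## Appendix A. Proof of Lemma 3

Write $F(t)=\mathbb E\min\{t,C\}$ and $W_x=W(\cdot|x)$.

*Step 1: an output distribution for each scale.* Fix $j\in\{1,\dots,J\}$ and an input distribution $\pi$. Draw $M=2^j$ independent codewords $X_1,\dots,X_M$ from $\pi$, and send a uniformly chosen one. Every codebook yields mutual information at most $F(j)$. Average over codebooks, and apply Jensen's inequality to $X_2,\dots,X_M$. With $Y\sim W_{X_1}$, this gives
$$F(j)\ge\mathbb E\log\frac{W(Y|X_1)}{\frac1M\sum_iW(Y|X_i)}\ge\mathbb E\Big[-\log\Big(\frac1M+\frac{(\pi W)(Y)}{W(Y|X_1)}\Big)\Big].$$
Replace $\pi W$ in the last expression by a free distribution $Q$. The result is linear in $\pi$, and it is convex and continuous in $Q$. By the minimax theorem there is a distribution $Q_j$ such that, for every $x$,
$$\mathbb E_{W_x}\log\Big(1+2^j\frac{Q_j(Y)}{W_x(Y)}\Big)\ge j-F(j)=\mathbb E(j-C)_+.\tag{15}$$
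Also $\mathrm{Cap}(W)\le\mathbb EC$. So the capacity-achieving output distribution $Q_0$ satisfies $D(W_x\|Q_0)\le\mathbb EC$ for every $x$.

*Step 2: a comparison in concave order.* Let $Q$ be the average of $Q_0,\dots,Q_J$, and put $b=1+\log m$. Fix $x$, let $Y\sim W_x$, and define
$$L=\log\frac{W_x(Y)}{Q(Y)}-\log(J+1)-b-1 .$$
We claim that
$$\mathbb E(\tau-L)_+\ge\mathbb E(\tau-C)_+-\frac1m\qquad\text{for all real }\tau.\tag{16}$$

The function $z\mapsto\log(1+2^z)$ is increasing, has slope at most one, and is at most $1/m$ at $z=-b$. It is therefore at most $(z+b)_++1/m$. Since $Q_j\le(J+1)Q$, inequality (15) gives
$$\mathbb E(j-1-L)_++\frac1m\ge\mathbb E(j-C)_+ .$$
This proves (16) for $0<\tau\le J$, on taking $j=\lceil\tau\rceil$. For $\tau\le0$ the claim is trivial. For $\tau>J$, use $\mathbb EL\le D(W_x\|Q_0)\le\mathbb EC$, which gives $\mathbb E(\tau-L)_+\ge\tau-\mathbb EC=\mathbb E(\tau-C)_+$.

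Choose $\tau_0\in(0,J+1]$ with $\mathbb E(\tau_0-C)_+=1/m$. Put $C'=\max\{C,\tau_0\}$ and $N=\lceil C'\rceil$. Neither depends on $x$. We have
$$\mathbb E(\tau-C')_+=\Big(\mathbb E(\tau-C)_+-\frac1m\Big)_+ .$$
So (16) implies $\mathbb E(\tau-L)_+\ge\mathbb E(\tau-N)_+$ for all $\tau$. That is, $L$ is smaller than $N$ in the increasing concave order.

*Step 3: the mixture.* Strassen's theorem [SS07, Section 4.A] states that this order is equivalent to the existence of a coupling with $\mathbb E[L|N]\le N$. Extend such a coupling to $Y$ by drawing $Y$ from its conditional law given $L$.

Let $p_i=\mathbb P[N=i]$. When $p_i>0$, let $W^{(i)}_x$ be the law of $Y$ given $N=i$. When $p_i=0$, choose it arbitrarily. Doing this for every $x$ defines channels with $W=\sum_ip_iW^{(i)}$.

Since $p_iW^{(i)}_x\le W_x$, we have for $p_i>0$ and every $x$,
$$D(W^{(i)}_x\|Q)\le\log\frac1{p_i}+i+\log(m(J+1))+2 .$$
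The right side therefore bounds $\mathrm{Cap}(W^{(i)})$. Hence $\mathrm{Cap}(W^{(N)})\le C+\Delta+Z$, where
$$Z=(C'-C)+\Big(\log\frac1{m(J+1)p_N}\Big)_+ .$$
The first term of $Z$ has mean $1/m$. The second has mean at most $1/m$, because $u\log(1/u)\le1$ and $N$ takes at most $J+1$ values. ∎

## Appendix B. Channels that attain the flow

The construction is linear network coding with headers [KM03, HMK+06].

Suppose first that $\tau=k$ is a positive integer and that $c_e\in\{0,\dots,K\}$, with $K\ge k$. Set $c_e=k$ on the free edges, which does not change $\min\{k,\vec\Phi(c)\}$.

Let $W_e$ accept $K$ packets of $n$ bits, draw $c_e$, and deliver the first $c_e$ packets. Conditioning on $c_e$ shows that $F_I(t,W_e)\le\mathbb E\min\{t,nc_e\}$. When $c_e\in\{0,1\}$, only the first packet matters, and $W_e$ is the $2^n$-ary erasure channel.

Let $\mathbb F$ be a field with $2^w$ elements. A packet holds $k$ header symbols and $\ell=\lfloor n/w\rfloor-k$ payload symbols from $\mathbb F$. Let $U=X$ be a uniform $k\times\ell$ matrix, so that $I(U;X)\le kn$. The source starts with the rows of the matrix $[\,I_k\mid X\,]$. Every vertex sends fixed linear combinations of the packets it holds, treating missing packets as zero. The sink then receives $[\,M_c\mid M_cX\,]$, where the entries of $M_c$ are polynomials in the coding coefficients.

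Fix a value of $c$. By Menger's theorem, some assignment of zeros and ones to the coefficients routes $\min\{k,\vec\Phi(c)\}$ distinct source packets to the sink. Hence $M_c$ has a minor of that size which is a nonzero polynomial over $\mathbb F_2$.

There are finitely many values of $c$. So for some $w$ that does not depend on $n$, one choice of coefficients in $\mathbb F$ makes all these minors nonzero. The sink reads $M_c$ from the headers, and therefore
$$I(U;Y)\ge\ell w\,\mathbb E\operatorname{rank}M_c\ge(n-O(1))\,\mathbb E\min\{k,\vec\Phi(c)\}.$$

For general bounded $c_e$ and real $\tau>0$, apply this to $\lfloor ac_e\rfloor$ and $\lfloor a\tau\rfloor$, with packets of $\lfloor n/a\rfloor$ bits. Let $n\to\infty$ and then $a\to\infty$. ∎
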